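# The exact price of collinearity for James-Stein model selection under a bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth James-Stein thresholding contains the lasso and the adaptive lasso. It is indexed by a threshold $\lambda$, an exponent $\nu\ge1$ and a smoothness parameter $\gamma\ge1$. We determine how closely it can mimic an oracle in Gaussian regression with known variance, $P$ linearly independent covariates and a Gram matrix of condition number at most $\kappa$. For fixed $\kappa$ and $\nu$, and least squares weights, its best worst-case ratio of prediction risk to oracle risk is asymptotic to $C_\nu(\kappa)\log P$ as $P\to\infty$, with $C_\nu$ explicit. The lasso has $C_1=2\kappa$. For $\kappa>1$ the unique best exponent is the James-Stein exponent $\nu=2$, with $C_2=(1+\sqrt\kappa)^2/(2\sqrt\kappa)$. An explicit design shows that this constant survives oracle tuning, any spectral pilot such as ridge regression, and any separable convex penalty whose slope decreases with the size of that pilot. The price is nevertheless avoidable. James-Stein thresholding of data-driven blocks, computed by one convex program, attains the optimal factor $(2+o(1))\log P$ on all designs with $\kappa^3\log\log P=o(\log P)$.

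**Keywords:** adaptive lasso, block thresholding, collinearity, James-Stein estimator, lower bound, oracle inequality, universal threshold

## 1 Introduction

Donoho and Johnstone (1994, Theorem 3) found the exact cost of not knowing which coordinates of a normal mean matter. For $Y\sim N(\alpha,I_P)$,
$$
\inf_{\hat\alpha}\sup_\alpha\frac{E\|\hat\alpha-\alpha\|^2}{1+\sum_p\min(\alpha_p^2,1)}\sim2\log P. \tag{1}
$$
Sardy (preprint; see also 2012) introduced the smooth James-Stein thresholding function $(1-\lambda^\nu/\|Y\|^\nu)_+^\gamma Y$ and proved a block oracle inequality in this canonical setting. He then carried the function over to regression as a fixed point of backfitting, and tuned $(\lambda,\nu)$ by the Stein unbiased risk estimate (SURE). We ask how much of the oracle inequality survives this passage, and which exponent preserves the most.

Consider the model
$$
Y=X\alpha+\epsilon,\qquad\epsilon\sim N(0,I),\qquad G=X^TX .
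$$
Let $\mathcal X(P,\kappa)$ be the set of designs with $P$ columns and $I\preceq G\preceq\kappa I$. Up to a global scale, these are the designs whose Gram matrix has condition number at most $\kappa$. The risk and the oracle risk are
$$
R(\hat\alpha,\alpha)=E\|X(\hat\alpha-\alpha)\|^2,\qquad R^*(\alpha)=\min_b\{\|X(b-\alpha)\|^2+\|b\|_0\}.
$$
We have $\sum_p\min(\alpha_p^2,1)\le R^*(\alpha)\le\|\alpha\|_0$, with equality on the left when $G=I$. In the spirit of Foster and George (1994), the *risk inflation* of an estimator is
$$
\mathrm{RI}_{P,\kappa}(\hat\alpha)=\sup_{X\in\mathcal X(P,\kappa)}\ \sup_\alpha\ \frac{R(\hat\alpha,\alpha)}{1+R^*(\alpha)} .
$$

Exhaustive subset search has risk inflation of order $\log P$ on every design (Foster and George, 1994; Birgé and Massart, 2001). Convex methods pay for collinearity. The lasso bound of Bickel et al. (2009) is of order $\kappa\log P$ here, and its dependence on the design is known to be necessary (Bellec, 2018; van de Geer, 2018). Van de Geer et al. (2011) give eigenvalue-dependent upper bounds for the adaptive lasso. Su and Candès (2016) obtain the sharp constant for the sorted $\ell_1$ penalty, for designs with independent Gaussian entries.

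The closest lower bound is that of Zhang et al. (2017), who construct bad local minima for separable penalties. We borrow their idea of a block diagonal design whose pure noise blocks force heavy regularization. Pathak and Ma (2024) treat the estimation error of the oracle-tuned lasso, and Tan et al. (2026) treat separable convex penalties under rotationally invariant designs. These results do not cover weights computed from the response by a pilot estimate. We will see that such weights change the answer.

Section 2 defines the estimators. Section 3 gives two lower bounds that hold however the hyperparameters are selected. Section 4 shows that both constants are exact for fixed $\kappa$. Section 5 constructs a tractable block estimator that recovers the constant 2 of (1) for every fixed $\kappa$. The theorems are proved in the appendices.

Throughout, $s=\sqrt\kappa$ and $L=\sqrt{2\log P}$. The least squares estimate is $\tilde\alpha=\alpha+\xi$, where $\xi\sim N(0,G^{-1})$. For an index set $K$, the vector $b_K$ is $b$ with its entries outside $K$ set to zero, and $\Pi_K$ projects onto the columns of $X$ indexed by $K$. We often use
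$$
\|b\|\le\|Xb\|\le s\|b\|,\qquad\|\Pi_Ky\|\le\|(X^Ty)_K\| .
$$

## 2 The smooth James-Stein estimator and monotone fits

For $y\ge0$ put $\eta_w(y)=y(1-w/y)_+^\gamma$, with $\eta_w(0)=0$, and $\bar\eta_w(y)=y-\eta_w(y)$. To a vector $\hat\alpha$ associate
$$
u=X^T(Y-X\hat\alpha),\qquad g_p=u_p+G_{pp}\hat\alpha_p .
$$
Thus $g_p$ is the inner product of the $p$th column with the $p$th partial residual. Given a pilot estimate $\pi$ and $\lambda>0$, $\nu\ge1$, $\gamma\ge1$, the smooth James-Stein (SJS) estimate solves
$$
\hat\alpha_p=\frac{\mathrm{sign}(g_p)}{G_{pp}}\,\eta_{w_p}(|g_p|),\qquad w_p=\frac{\lambda^\nu}{|\pi_p|^{\nu-1}},\qquad p=1,\dots,P. \tag{2}
$$
An infinite weight forces $\hat\alpha_p=0$. Unless stated otherwise we take Sardy's choice $\pi=\tilde\alpha$. For $\gamma=1$ this is the adaptive lasso of Zou (2006). It is then the lasso if $\nu=1$, and the garrote of Breiman (1995) without sign constraints if $\nu=2$.

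**Property 1.** The system (2) has a unique solution. It satisfies $u_p\hat\alpha_p\ge w_p|\hat\alpha_p|$ and $|u_p|=\bar\eta_{w_p}(|g_p|)\le\gamma w_p$.

**Proof:** For $x=w/y<1$ we have $\eta_w'(y)=(1-x)^{\gamma-1}(1+(\gamma-1)x)\in[0,1]$. So $\eta_w$ and $\bar\eta_w$ are nondecreasing, and the odd extension of $\eta_w$ is the proximal map of an even convex function. Hence (2) is the optimality condition of a strongly convex penalized least squares problem. If $\hat\alpha_p\ne0$, then $u_p$ has the sign of $\hat\alpha_p$ and $|u_p|\ge\bar\eta_{w_p}(w_p)=w_p$. The upper bound is Bernoulli's inequality. ∎

Our main lower bound uses only two qualitative features of this estimator.

**Definition.** A pilot is *spectral* if $\pi=F(G)X^TY$ for a real function $F$, which may depend on the data. A vector $\hat\alpha$ is a *monotone fit* for $\pi$ if $u_p\hat\alpha_p\ge0$ for all $p$ and, for all $p,q$,
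$$
|\hat\alpha_p|>|\hat\alpha_q|\ \text{ and }\ |\pi_p|\le|\pi_q|\quad\Longrightarrow\quad|u_p|\ge|u_q|. \tag{3}
$$

Least squares, ridge regression, principal components regression and $X^TY$ are spectral. Condition (3) says that a larger coefficient with a smaller pilot is pulled at least as hard towards zero.

**Property 2.** The following are monotone fits:

1. the SJS estimate, for any $(\lambda,\nu,\gamma)$, when the columns of $X$ have equal norms;
2. a minimizer of $\frac12\|Y-Xb\|^2+\sum_p\phi(|b_p|,|\pi_p|)$, where $\phi(\cdot,a)$ is convex and nondecreasing, with right derivative nonincreasing in $a$;
3. a penalized least squares estimate whose penalty is convex and invariant under signed permutations.

**Proof:** In case 1, $\eta_w$ decreases and $\bar\eta_w$ increases with $w$. The premise of (3) gives $w_p\ge w_q$, hence $|g_p|>|g_q|$, hence $|u_p|\ge|u_q|$. In case 2, the optimality conditions give $u_p\hat\alpha_p\geq0$ and
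$$
|u_p|\ge\phi'_-(|\hat\alpha_p|,|\pi_p|)\ge\phi'_+(|\hat\alpha_q|,|\pi_q|)\ge|u_q|.
$$
In case 3, $u$ is a subgradient of the penalty, so $\langle u,\hat\alpha\rangle\ge\langle u,\sigma\hat\alpha\rangle$ for every signed permutation $\sigma$. Apply this to sign changes and signed transpositions. ∎

## 3 Limits of hyperparameter selection

Call a design *balanced* if $G$ and $G^{-1}$ both have constant diagonals. Our examples are balanced. Neither standardizing the columns nor equalizing the least squares variances (Sardy, 2008) changes them, beyond a common factor.

### 3.1 A fixed exponent

Define
$$
\Theta=\max_{1\le z\le s}\Big(\frac{1+s-z}{s}\Big)^{1-1/\nu}z^{1/\nu},\qquad\omega=\max(1,s^{1-2/\nu}),\qquad C_\nu(\kappa)=2\omega^2\Theta^2. \tag{4}
$$

**Property 3.** With $\theta=\max(1/\nu,\,1-1/\nu)$,
$$
C_\nu(\kappa)=\begin{cases}2(1+\sqrt\kappa)^2\,\kappa^{\theta-1}\,\theta^{2\theta}(1-\theta)^{2-2\theta},&\theta\le s/(1+s),\\[2pt]2\kappa^{2\theta-1},&\text{otherwise.}\end{cases}
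$$
In particular $C_1=2\kappa$ and $C_2=(1+\sqrt\kappa)^2/(2\sqrt\kappa)$. Moreover $\kappa^{\theta-1/2}C_2\le C_\nu\le2\kappa^\theta$, so $\nu=2$ is the unique minimizer when $\kappa>1$.

**Proof:** Replacing $z$ by $1+s-z$ when $\nu>2$ gives
$$
\omega\Theta=s^{\theta-1}\max_{1\le z\le s}z^\theta(1+s-z)^{1-\theta}.
$$
The maximum is attained at $z=\min(\theta(1+s),s)$, and its value lies between $(1+s)/2$ and $s$. ∎

**Theorem 1.** Fix $\kappa\ge1$, $\nu\ge1$ and $\tau<1$. There is an integer $Q$ with the following property. Let $P\to\infty$ through powers of two, and let $k=k_P$ be a positive multiple of $Q$ with $\log k=o(\log P)$. Then there are balanced designs $X\in\mathcal X(P,\kappa)$ and vectors $\alpha$ with $k$ nonzero entries such that, with probability tending to one, the SJS estimate with least squares pilot satisfies
$$
\inf_{\lambda>0,\ \gamma\ge1}\|X(\hat\alpha_{\lambda,\nu,\gamma}-\alpha)\|^2\ge\tau\,C_\nu(\kappa)\,k\log P .
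$$

**Proof:** See Appendix A.1.

The two sides of $\nu=2$ fail for different reasons. A smaller exponent misses signals along the weakest eigenvectors of $G$. A larger exponent relies too much on least squares and misses signals along the strongest ones.

### 3.2 Any exponent and any spectral pilot

One might hope to do better by selecting $\nu$ from the data, by stabilizing the pilot, or by changing the shape of the penalty. A single example rules out all three.

**Theorem 2.** Fix $\tau<1$ and let $P\to\infty$ through powers of two. Let $\kappa=\kappa_P\ge1$ and the even integer $k=k_P\ge2$ satisfy $\log(\kappa k)=o(\log P)$. There are balanced designs $X\in\mathcal X(P,\kappa)$ and vectors $\alpha$ with $k$ nonzero entries such that, with probability tending to one,
$$
\|X(\hat\alpha-\alpha)\|^2\ge\tau\,\frac{(1+\sqrt\kappa)^2}{2\sqrt\kappa}\,k\log P
$$
simultaneously for every spectral pilot and every monotone fit $\hat\alpha$ for that pilot.

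**Proof:** See Appendix A.2.

Because the bound is simultaneous, it covers SURE, information criteria, cross-validation, and an oracle who minimizes the realized loss.

## 4 Universal threshold and oracle inequality

The SJS estimator thresholds a product of two correlated statistics, $|\tilde\alpha_p|^{\nu-1}|g_p|$. Controlling this product under pure noise leads to the universal threshold $\lambda=\Theta(L+1)$.

**Theorem 3.** Let $P\ge2$, $X\in\mathcal X(P,\kappa)$, $\nu\ge1$ and $\gamma\ge1$. The SJS estimate with least squares pilot and $\lambda=\Theta(L+1)$ satisfies, for all $\alpha$,
$$
R(\hat\alpha,\alpha)\le\Big\{\gamma^{1/\nu}\sqrt{C_\nu(\kappa)/2}\;(L+1)+7\sqrt{\kappa L}\Big\}^2\,(1+R^*(\alpha)).
$$

**Proof:** See Appendix B.

**Corollary.** Fix $\kappa\ge1$ and let $P\to\infty$.

1. For fixed $\nu\ge1$ and the least squares pilot, the infimum of $\mathrm{RI}_{P,\kappa}$ over all rules for selecting $(\lambda,\gamma)$ is asymptotic to $C_\nu(\kappa)\log P$.
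2. If $\nu$ and a spectral pilot may also be selected, the infimum is asymptotic to $C_2(\kappa)\log P$.

**Proof:** For the upper bounds, use Theorem 3 with $\gamma=1$, or with any $\gamma_P\to1$. For the lower bounds, use Theorems 1 and 2 with $k\to\infty$ slowly, and note that $R^*\le k$. If $P$ is not a power of two, append orthogonal columns to the design for the preceding power of two. This leaves the equations (2) for the original coordinates unchanged. ∎

Table 1: The exact constant $C_\nu(\kappa)$, rounded.

| | $\nu=1$ | $\nu=2$ | $\nu=3/2$ or $3$ | $\nu=10$ |
|---|---|---|---|---|
| $\kappa=1$ | 2 | 2 | 2 | 2 |
| $\kappa=9$ | 18 | 2.67 | 4.31 | 11.6 |
| $\kappa=100$ | 200 | 6.05 | 14.6 | 79.7 |

The first row shows that the canonical model cannot distinguish the exponents at this order. Collinearity separates them sharply.

## 5 Extension to data-driven blocks

Theorem 2 leaves room for an estimator that uses a nonlinear pilot and treats correlated variables together. These two changes remove $\kappa$ from the leading term. Put $\ell=\log P$ and $t=1+8\sqrt{\log\ell}$.

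**Definition.** The *screened block James-Stein estimate* is computed as follows.

1. Soft threshold the least squares estimate: $\hat b_p=\mathrm{sign}(\tilde\alpha_p)(|\tilde\alpha_p|-t)_+$. Let $\mathcal S$ be the support of $\hat b$.
2. Join $p\ne q$ by an edge when $|G_{pq}|>\ell^{-2}$. The *blocks* are the connected components of the graph induced on $\mathcal S$.
3. For each block $K$, take one backfitting step from $\hat b$ and set
$$
m_K=\|\Pi_K(Y-X\hat b_{K^c})\|,\qquad\lambda_K=L+t\sqrt{|K|},\qquad w_K=\frac{\lambda_K^2}{\max(m_K,\lambda_K)} .
$$
4. Let $\hat\alpha^{\rm B}$ minimize $\frac12\|Y-Xb\|^2+\sum_Kw_K\|Xb_K\|$ over the vectors $b$ supported on $\mathcal S$.

Step 4 is a weighted group lasso (Yuan and Lin, 2006). On a block orthogonal to the others, its fit is the James-Stein rule $(1-\lambda_K^2/\|\Pi_KY\|^2)_+\Pi_KY$. The procedure involves no subset search and does not use $\kappa$.

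The idea that screening breaks a correlation graph into small components comes from Ji and Jin (2012) and Jin et al. (2014). They study Hamming error for randomly placed signals and approximately sparse Gram matrices. Here the signal is arbitrary, its components may be large, and the weak correlations need not be summable.

**Theorem 4.** There are absolute constants $c_0$ and $P_0$ such that, for $P\ge P_0$, $1\le\kappa\le\log P$, $X\in\mathcal X(P,\kappa)$ and all $\alpha$,
$$
R(\hat\alpha^{\rm B},\alpha)\le\Big\{\sqrt{2\log P}+c_0\,\kappa^{3/2}\sqrt{\log\log P}\Big\}^2\,(1+R^*(\alpha)).
$$
Consequently $\mathrm{RI}_{P,\kappa}(\hat\alpha^{\rm B})\sim2\log P$ whenever $\kappa^3\log\log P=o(\log P)$, and no estimator has a smaller leading constant.

**Proof:** See Appendix C for the inequality. Optimality follows from (1), since $I\in\mathcal X(P,\kappa)$.

We know of no earlier tractable estimator shown to attain the constant 2 over all designs of bounded condition number and all coefficient vectors. The theorem does not conflict with hardness results that restrict the support of the output (Lin et al., 2026) or use severely ill-conditioned designs (Kelner et al., 2024).

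## 6 Conclusion

For a fixed condition number, the best worst-case constant available to smooth James-Stein thresholding in regression is $(1+\sqrt\kappa)^2/(2\sqrt\kappa)$. The original James-Stein exponent attains it, and no selection rule or spectral pilot lowers it. Data-driven blocks with a nonlinear pilot bring it down to the canonical value 2.

These statements are asymptotic and concern the worst case, so other exponents may do better on a given data set. They require full column rank. The block estimator is discontinuous in the data, and its numerical constants were chosen for the proof rather than for practice. We do not know whether Theorem 2 extends to every linear pilot, nor how fast $\kappa$ may grow while a tractable estimator keeps the constant 2.

## A Lower bounds

Let $J_0$ be a symmetric $Q\times Q$ matrix with constant diagonal and $J_0^2=I$, where $Q=P^{o(1)}$ divides $P$. Let $J$ be block diagonal with $P/Q$ copies of $J_0$, and call the corresponding index sets *cells*. Both constructions use
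$$
X=\frac{s+1}2I+\frac{s-1}2J,\qquad X^{-1}=\frac{s+1}{2s}I-\frac{s-1}{2s}J. \tag{5}
$$
The eigenvalues of $G=X^2$ lie in $\{1,\kappa\}$. Every function of $X$ is a linear combination of $I$ and $J$, so $X$ is balanced.

The signal will be supported in a union $\mathcal I$ of cells, with $|\mathcal I|$ and $\|X\alpha\|^2$ both $P^{o(1)}$. We will prove
$$
\|X(\hat\alpha-\alpha)\|\ge\|X\alpha\|-o(1), \tag{6}
$$
so we need only consider vectors $\hat\alpha$ with $\|X(\hat\alpha-\alpha)\|\le\|X\alpha\|$. Two observations are common to both proofs.

*Decoys.* Suppose an event concerning the noise in one cell has probability $P^{-\rho+o(1)}$, with $\rho<1$. Call a cell outside $\mathcal I$ a decoy if the event occurs there, and put $c=(1-\rho)/4$. The cells are independent, so with probability tending to one there are at least $P^{3c}$ decoys. The loss is additive over cells and is at most $P^c$ for large $P$. Hence some decoy $B$ has $\|X\hat\alpha_B\|\le P^{-c}$. Its first coordinate $q$ satisfies
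$$
|\hat\alpha_q|\le P^{-c},\qquad|u_q-(X^TY)_q|\le sP^{-c}. \tag{7}
$$

*Erasing the signal.* Suppose that, for each $p\in\mathcal I$, we have $u_p\hat\alpha_p\ge0$ and
$$
|\hat\alpha_p|=O(P^{-c})\quad\text{or}\quad|u_p|\ge|(X^TY)_p|, \tag{8}
$$
uniformly in $p$. Then
$$
\|X\hat\alpha_{\mathcal I}\|^2=\sum_{p\in\mathcal I}\hat\alpha_p\{(X^TY)_p-u_p\}\le O(P^{-c})\sum_{p\in\mathcal I}|(X^TY)_p| .
$$
The last sum is $P^{o(1)}$ on the events used below, and (6) follows. It therefore suffices to establish (8).

### A.1 Proof of Theorem 1

Choose $r\in(0,1)$ with $r^6>\tau$. Let $H$ be the normalized Sylvester-Hadamard matrix of order $Q$. It is symmetric and orthogonal, with entries $\pm Q^{-1/2}$. Take $J_0=HDH$, where $D$ is a diagonal sign matrix containing both signs.

The diagonal entries of $J_0$ equal $\mathrm{tr}(D)/Q$. These values become dense in $[-1,1]$ as $Q$ grows. By (5), the numbers $z=X_{11}$ and $x=(X^{-1})_{11}$ satisfy $x=(1+s-z)/s$, and the possible values of $z$ become dense in $[1,s]$. We can therefore fix $Q$ and $D$ so that $x^{\nu-1}z\ge(r\Theta)^\nu$.

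Put $h=1$ if $\nu\le2$, and $h=\kappa$ otherwise. A rescaled column $v\in\{\pm1\}^Q$ of $H$ is an eigenvector of the Gram matrix of a cell, with eigenvalue $h$. Set $\alpha=av$ on each of $k/Q$ cells, where $a=r^3\Theta Lh^{-1/\nu}$. Since $h^{1-2/\nu}=\omega^2$,
$$
\|X\alpha\|^2=kha^2=r^6C_\nu(\kappa)\,k\log P .
$$

Write $m_p=|\tilde\alpha_p|^{\nu-1}$. Since $\log k=o(\log P)$, with probability tending to one the noise on $\mathcal I$ is uniformly $o(L)$. Then, uniformly over $p\in\mathcal I$,
$$
m_p\sim a^{\nu-1},\qquad m_p|(X^TY)_p|\sim ha^\nu=(r^3\Theta L)^\nu .
$$
Call a cell a decoy if its noise vector lies within distance one of $rLe_1$. This has probability $P^{-r^2+o(1)}$. The coordinate $q$ in (7) has $\tilde\alpha_q=rLx+O(1)$ and $u_q=rLz+O(1)$. Thus $m_q/m_p=O(1)$ and, for large $P$,
$$
m_q|u_q|\ge(1-o(1))(r^2\Theta L)^\nu>m_p|(X^TY)_p|\qquad(p\in\mathcal I).
$$

Finally, homogeneity in (2) gives, for every index $j$,
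$$
G_{jj}\,m_j|\hat\alpha_j|=\eta_{\lambda^\nu}(m_j|g_j|),\qquad m_j|u_j|=\bar\eta_{\lambda^\nu}(m_j|g_j|).
$$
Both functions are nondecreasing and $G_{jj}$ is constant. So either $m_p|\hat\alpha_p|\le m_q|\hat\alpha_q|$ or $m_p|u_p|\ge m_q|u_q|$. This gives (8). None of the events used depends on $(\lambda,\gamma)$. ∎

### A.2 Proof of Theorem 2

Choose $r,\delta>0$ with $r^2>\tau$ and $(r+5\delta)^2+\delta^2<1$. Let $n$ be the power of two in $[\kappa\log P,\,2\kappa\log P)$, and let $H$ be the normalized Sylvester-Hadamard matrix of order $n$. Put $Q=4n$, $d=(s-1)/(s+1)$ and
$$
B=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad J_0=\begin{pmatrix}\sqrt{1-d^2}\,B&-dI\\-dI&-\sqrt{1-d^2}\,B\end{pmatrix}.
$$
Then $J_0$ is symmetric, has zero diagonal, and satisfies $J_0^2=I$.

Within a cell let $v=e_1+e_{2n+1}$. We have $J_0v=-dv+v'$, where $v'$ vanishes on the support of $v$ and $\|v'\|_\infty\le n^{-1/2}$. By (5),
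$$
Xv=\frac{2s}{s+1}v+\frac{s-1}2v',\qquad JXv=\frac{s+1}2v',\qquad\|Xv\|^2=(\kappa+1)-(\kappa-1)d=2s .
$$
Set $\alpha=av$ on each of $k/2$ cells, where $a=rL(s+1)/(2s)\le L$. Then
$$
\|X\alpha\|^2=ksa^2=r^2C_2(\kappa)\,k\log P .
$$

The entries of $X\alpha$ equal $rL$ on the support of $\alpha$. Its other entries, and all entries of $JX\alpha$, are at most $Lsn^{-1/2}\le\sqrt2$ in absolute value. Both $\epsilon$ and $J\epsilon$ are standard normal vectors, and $|\mathcal I|=P^{o(1)}$. So with probability tending to one, every $p\in\mathcal I$ satisfies
$$
|Y_p|\le(r+\delta)L,\qquad|(JY)_p|\le\delta L,\qquad|(X^TY)_p|\le\frac{s+1}2(r+2\delta)L. \tag{9}
$$

For the first coordinate $q$ of a cell outside $\mathcal I$, the variables $Y_q$ and $(JY)_q$ are independent standard normals. Define two types of decoy by
$$
Y_q\ge(r+5\delta)L,\qquad\pm(JY)_q\in[\delta L,2\delta L].
$$
Each type has probability $P^{-(r+5\delta)^2-\delta^2+o(1)}$. We work on the event that (9) holds and that there are at least $P^{3c}$ decoys of each type. This event does not depend on the pilot or the fit.

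Any spectral pilot has the form $\pi=c_1Y+c_2JY$. Choose the type of decoy for which the two terms of $\pi_q$ do not have opposite signs, and take $q$ of that type satisfying (7). By (9), for every $p\in\mathcal I$,
$$
|\pi_q|\ge|c_1|(r+5\delta)L+|c_2|\delta L\ge|\pi_p| .
$$
Also, for large $P$,
$$
|u_q|\ge\frac{s+1}2(r+3\delta)L-sP^{-c}\ge|(X^TY)_p| .
$$
Now (3) gives either $|\hat\alpha_p|\le|\hat\alpha_q|\le P^{-c}$ or $|u_p|\ge|u_q|$. This gives (8). ∎

## B Oracle inequality for the SJS estimate

Let $b$ attain $R^*=R^*(\alpha)$, and put $T=\mathrm{supp}(b)\cup\{p:|\alpha_p|>1\}$. Then
$$
|T|\le\|b\|_0+\|\alpha-b\|^2\le R^*,\qquad\|(I-\Pi_T)X\alpha\|^2\le R^* .
$$
Let $\beta$ be the least squares estimate on $T$, and let $e=(\beta-\tilde\alpha)_T$. We have
$$
E\|X(\beta-\alpha)\|^2\le2R^*,\qquad(E\|e\|^2)^{1/2}\le(1+\sqrt2)\sqrt{R^*}. \tag{10}
$$

**A pathwise bound.** Put $\Delta=\hat\alpha-\beta$, $D=\|X\Delta\|$ and $\zeta=X^T(I-\Pi_T)\epsilon$. Since $G\Delta=X^T(I-\Pi_T)Y-u$,
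$$
D^2=\langle(I-\Pi_T)X\alpha,X\Delta\rangle+\sum_{p\notin T}(\zeta_p-u_p)\hat\alpha_p-\sum_{p\in T}u_p\Delta_p ,
$$
and $\|u_T\|=\|(G\Delta)_T\|\le sD$. The first term is at most $\sqrt{R^*}D$. By Property 1, the second is at most $WD$, where
$$
W^2=\sum_{p\notin T}(|\zeta_p|-w_p)_+^2 .
$$
For $p\in T$ put $d_p=\min(|\Delta_p|,|\tilde\alpha_p|)$. Since $u_p\hat\alpha_p\ge0$,
$$
-u_p\Delta_p\le|u_p|\min(|\Delta_p|,|\beta_p|)\le|u_p|d_p+|u_p||e_p| .
$$
Property 1 also gives $|u_p|d_p^{\nu-1}\le\Lambda^\nu$, where $\Lambda=\gamma^{1/\nu}\lambda$.

- If $\nu\le2$, set $r=\nu$. Then $|u_p|d_p\le\Lambda^r|\Delta_p|^{2-r}$.
- If $\nu>2$, set $r=\nu/(\nu-1)$. Then $|u_p|d_p\le\Lambda^r|u_p|^{2-r}$.

Apply Hölder's inequality, using $\|\Delta\|\le D$ in the first case and $\|u_T\|\le sD$ in the second. In both cases
$$
\sum_{p\in T}|u_p|d_p\le M^rD^{2-r},\qquad M=\Lambda\omega\sqrt{R^*} .
$$
If $D>M$, the right side is at most $MD$, because $r\ge1$. In all cases, therefore,
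$$
D\le\sqrt{R^*}+W+s\|e\|+\Lambda\omega\sqrt{R^*}. \tag{11}
$$

**The noise term.** Restricted to $T^c$, we have $\zeta=G'\xi$ and $\xi\sim N(0,G'^{-1})$, where $G'$ is the Schur complement of $G_{TT}$ in $G$. Its inverse is a principal submatrix of $G^{-1}$, so its spectrum lies in $[1,\kappa]$. On that interval,
$$
(y\pm s)^2/y=y+\kappa/y\pm2s\le(s\pm1)^2 .
$$
Hence $\zeta_p\pm s\xi_p=(s\pm1)A_p^\pm$ for centered Gaussian variables $A_p^\pm$ of variance at most one. With $U_p=\max(|A_p^+|,|A_p^-|)$, it follows that
$$
|\xi_p|\le U_p,\qquad|\zeta_p|\le sU_p,\qquad s|\xi_p|+|\zeta_p|\le(1+s)U_p .
$$

Suppose $p\notin T$ and $U_p\le L$. Since $|\alpha_p|\le1$, the point $(x,z)=(|\tilde\alpha_p|,|\zeta_p|)/(L+1)$ satisfies $x\le1$, $z\le s$ and $sx+z\le1+s$. It is dominated coordinatewise by $((1+s-z')/s,\,z')$, where $z'=\max(z,1)$. By (4), $x^{\nu-1}z\le\Theta^\nu$, which says that $|\zeta_p|\le w_p$. For a standard normal $Z$ with density $\varphi$, we conclude that
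$$
EW^2\le2\kappa P\,E[Z^2\,1(|Z|>L)]\le8\kappa PL\varphi(L)\le4\kappa L .
$$
Combining this with (10) and (11) gives
$$
R(\hat\alpha,\alpha)^{1/2}\le(\Lambda\omega+5s)\sqrt{R^*}+2s\sqrt L .
$$
The theorem follows because $\omega\Theta=\sqrt{C_\nu/2}$ and $L\ge1$. ∎

## C Oracle inequality for the block estimate

The symbol $\lesssim$ hides absolute constants, $P$ is large, and $\|V\|_{(r)}=(E|V|^r)^{1/r}$. We use two standard facts about a Lipschitz function $F$ of a standard normal vector. If $F$ is 1-Lipschitz, then $\Pr(F>EF+x)\le e^{-x^2/2}$ for $x\geq0$. Also, for $r\ge1$, the Maurey-Pisier inequality (Pisier, 1986) gives
$$
\|F-EF\|_{(r)}\lesssim\sqrt r\,\big\|\,\|\nabla F\|\,\big\|_{(r)}. \tag{12}
$$
Both facts apply to functions of $\xi$, because $G^{-1}\preceq I$. We also use that $\Pr(|\xi_p|>x)$ and $E(|\xi_p|-x)_+^2$ are at most $e^{-x^2/2}$.

Put
$$
R_0=\sum_p\min(\alpha_p^2,1)\le R^*,\qquad T=\{p:|\alpha_p|>1\},\qquad U=\{p:|\xi_p|>t-1\}.
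$$
Then $|T|\le R_0$ and $\mathcal S\setminus T\subset U$. Call a block *active* if it meets $T$, and *null* otherwise. Let $A$ be the union of the active blocks.

Let $\psi$ clip each coordinate to $[-t,t]$. Define $n=\xi-\psi(\xi)$ and $\rho=\psi(\xi)-\psi(\tilde\alpha)$. Since $|\rho_p|\le\min(|\alpha_p|,2t)$,
$$
\hat b=\alpha+n+\rho,\qquad\|\rho\|^2\le4t^2R_0. \tag{13}
$$

**Step 1: connected sets.** Since $\sum_qG_{pq}^2\le\kappa^2\le\ell^2$, the graph has degree at most $\ell^6$. By traversing a spanning tree, we see that it has at most $P\ell^{12j}$ connected sets of size $j$. For a fixed set $K$ of size $j$,
$$
\Pr(K\subset U)\le e^{-j(t-1)^2/4}\,Ee^{\|\xi_K\|^2/4}\le(\sqrt2\,\ell^{-16})^j\le\ell^{-14j}. \tag{14}
$$
We draw three consequences.

First, let $M$ be the largest size of a connected subset of $U$. Then $\Pr(M\ge j)\le P\ell^{-2j}\le e^{\ell-j}$, so $\|M\|_{(2\ell)}\lesssim\ell$.

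Second, each $p\in A$ ends a self-avoiding path of some length $j\ge0$ that starts in $T$ and has its other $j$ vertices in $U$. Sum over all such paths, and use Cauchy-Schwarz and (14). For any random variables $V_p$ this gives
$$
E\sum_{p\in A}V_p^2\le|T|\sum_{j\ge0}\ell^{6j}\ell^{-7j}\max_p\|V_p\|_{(4)}^2\le2R_0\max_p\|V_p\|_{(4)}^2. \tag{15}
$$

Third, for every connected set $K$ put $z_K=(\|\Pi_K\epsilon\|+\sqrt{|K|}-\lambda_K)_+$, with $\lambda_K=L+t\sqrt{|K|}$. If $|K|=j$, Gaussian concentration gives
$$
Ez_K^2\le2\exp\{-(L+(t-2)\sqrt j)^2/2\}\le2P^{-1}\ell^{-24j}.
$$
Therefore
$$
E\sum_{K\text{ connected}}z_K^2\le1. \tag{16}
$$

**Step 2: weak correlations.** Write $G=G^{\rm near}+G^{\rm far}$, where $G^{\rm far}$ keeps the entries of absolute value at most $\ell^{-2}$. Fix $p$ and let $a_q=G^{\rm far}_{pq}$. The function $F=\sum_qa_qn_q$ of $\xi$ has mean zero by symmetry. Its gradient has norm at most
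$$
h=\Big\{\sum_qa_q^2(|\xi_q|-t+1)_+^2\Big\}^{1/2}.
$$
The function $h$ is $\ell^{-2}$-Lipschitz, and $Eh\le\kappa e^{-(t-1)^2/4}\le\ell^{-15}$. Applying (12) first to $h$ and then to $F$ gives $\|h\|_{(\ell)}\lesssim\ell^{-3/2}$ and $\|F\|_{(\ell)}\lesssim\ell^{-1}$.

Now set
$$
f_p=|(G^{\rm far}n)_p|+\ell^{-2}M\|\xi\|_\infty .
$$
Since $\big\|\,\|\xi\|_\infty\big\|_{(2\ell)}\lesssim\sqrt\ell$, we obtain $\|f_p\|_{(\ell)}\lesssim\ell^{-1/2}$. For large $P$ this norm is at most $1/e$, so
$$
E\sum_p(f_p-1)_+^2\le\sum_pEf_p^\ell\le1. \tag{17}
$$

We also need a bound for the variables removed by screening. If $q\notin\mathcal S$, then $|n_q|\le|\alpha_q|\,1(|\xi_q|>t)$. Together with $En_q^2\le e^{-t^2/2}$, this gives $E\|n_{\mathcal S^c}\|^2\le e^{-t^2/2}R_0$. The absolute row sums of the symmetric matrix $G^{\rm near}$ are at most $\kappa^2\ell^2\le\ell^4$. Hence
$$
E\|G^{\rm near}n_{\mathcal S^c}\|^2\le R_0. \tag{18}
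$$

**Step 3: null blocks.** A null block $K$ is a connected subset of $U$, and none of its vertices is adjacent to $\mathcal S\setminus K$. For $p\in K$, therefore,
$$
(Gn_{K^c})_p=(G^{\rm far}n)_p-(G^{\rm far}n_K)_p+(G^{\rm near}n_{\mathcal S^c})_p ,
$$
and the first two terms together are at most $f_p$ in absolute value. By (13), $Y-X\hat b_{K^c}=\epsilon+X\alpha_K-X(n+\rho)_{K^c}$. It follows that
$$
m_K\le\|\Pi_K\epsilon\|+\sqrt{|K|}+d_K,
$$
where
$$
d_K=s\|\alpha_K\|+\|(G\rho)_K\|+\kappa\|\rho_K\|+\|((f-1)_+)_K\|+\|(G^{\rm near}n_{\mathcal S^c})_K\| .
$$
Since $w_K\ge\lambda_K-(m_K-\lambda_K)_+$, we have $(\|\Pi_K\epsilon\|-w_K)_+\le2z_K+d_K$. The blocks are disjoint, so (13) and (16)–(18) yield
$$
EW^2\lesssim\kappa^2t^2(1+R_0),\qquad\text{where }W^2=\sum_{K\text{ null}}(\|\Pi_K\epsilon\|-w_K)_+^2. \tag{19}
$$

**Step 4: active blocks.** Take $b=\alpha_{\mathcal S\cap T}$ as a comparison vector. Outside $\mathcal S$ we have $|\alpha_p|\le t+|\xi_p|$, so
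$$
E\|X(\alpha-b)\|^2\le4\kappa t^2R_0. \tag{20}
$$
Next, $m_K=\|X\hat b_K+\Pi_K(Y-X\hat b)\|$ and $X^T(Y-X\hat b)=G\psi(\xi)-G\rho$. Thus $\|Xb_K\|\le m_K+e_K$, where
$$
e_K=s\|(\hat b-b)_K\|+\|(G\psi(\xi))_K\|+\|(G\rho)_K\| .
$$
On $\mathcal S$ we have $|\hat b_p-b_p|\le t+|\xi_p|$. Each $(G\psi(\xi))_p$ is centered and $\kappa$-Lipschitz in $\xi$, so (12) bounds its fourth moment norm by a constant times $\kappa$. By (13) and (15),
$$
E\sum_{K\text{ active}}e_K^2\lesssim\kappa^2t^2R_0,\qquad E|A|\le2R_0,\qquad E\|(X^T\epsilon)_A\|^2\lesssim\kappa R_0. \tag{21}
$$
The James-Stein weights make the penalty of an active block nearly independent of its signal strength:
$$
w_K\|Xb_K\|\le\lambda_K^2+\lambda_Ke_K\le(\lambda_K+e_K)^2. \tag{22}
$$

**Step 5: conclusion.** Put $\Delta=\hat\alpha^{\rm B}-b$ and $D=\|X\Delta\|$. The optimality condition of the convex program gives
$$
D^2\le\langle X(\alpha-b)+\epsilon,\,X\Delta\rangle+\sum_Kw_K\big(\|Xb_K\|-\|X\hat\alpha^{\rm B}_K\|\big).
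$$
On a null block $b_K=0$, so its noise and penalty terms sum to at most $(\|\Pi_K\epsilon\|-w_K)_+\|X\Delta_K\|$. Also $\sum_K\|X\Delta_K\|^2\le\kappa D^2$. With (22), we obtain
$$
D^2\le D\big\{\|X(\alpha-b)\|+\|(X^T\epsilon)_A\|+sW\big\}+\sum_{K\text{ active}}(\lambda_K+e_K)^2 .
$$
There are at most $R_0$ active blocks. Hence
$$
D\le\|X(\alpha-b)\|+\|(X^T\epsilon)_A\|+sW+L\sqrt{R_0}+t\sqrt{|A|}+\Big(\sum_{K\text{ active}}e_K^2\Big)^{1/2}.
$$
Taking root mean squares and using (19)–(21),
$$
R(\hat\alpha^{\rm B},\alpha)^{1/2}\le L\sqrt{R_0}+O(\kappa^{3/2}t)\sqrt{1+R_0}.
$$
Since $R_0\le R^*$ and $t\lesssim\sqrt{\log\log P}$, the theorem follows. ∎

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

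Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* 37, 373–384.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics* 22, 1947–1975.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* 40, 73–103.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* 15, 2723–2772.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

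Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Sardy, S. (preprint). Generalized and smooth James-Stein model selection. Archive ouverte UNIGE, unige:12040.

Sardy, S. (2008). On the practice of rescaling covariates. *International Statistical Review* 76, 285–297.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association* 107, 800–813.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics* 44, 1038–1068.

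Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

van de Geer, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research* 19.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electronic Journal of Statistics* 5, 688–749.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B* 68, 49–67.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11, 752–799.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
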